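\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\bd}{\mathbf d}
\newcommand{\hr}{\hat{\mathbf r}}
\newcommand{\IR}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ls}{\lesssim}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Compressive inverse scattering with refracting targets]{Compressive Inverse Scattering with Refracting Targets: How Many SISO Measurements and How Many Frequencies}
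\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressive imaging from single-input-single-output (SISO) samples of the exact scattering amplitude is analyzed in three dimensions. The target is an unknown smooth, caustic-free background of fixed contrast carrying weak, rough details. The phase shift across it is proportional to the highest frequency $\Om$, so the Born approximation does not apply.

It is proved that $O(s\ln^3\Om)$ random samples at dyadic frequencies recover such a target as accurately, up to a constant, as its best $s$-term wavelet approximation. The reconstruction proceeds scale by scale, needs no initial guess, and has stability constants independent of $\Om$.

In contrast with Born scattering, many frequencies are necessary. A ratio $\Lambda$ between consecutive probe frequencies multiplies the required number of samples by $\Lambda^2$, and this law is sharp up to logarithms. A single frequency requires at least order $s^{2/3}\Om$ samples. Sampling within a power of $\ln\Om$ of the sparsity requires order $\ln\Om/\ln\ln\Om$ frequencies, and that many suffice.
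\end{abstract}

\maketitle

\section{Introduction}

Let a plane wave of frequency $\om$ and direction $\bd$ fall on a medium in $\IR^3$ with squared refractive index $1+\nu$. The total field solves the Lippmann-Schwinger equation
\begin{equation}\label{LS}
u_\nu(x,\bd)=e^{i\om x\cdot\bd}+\om^2\int\frac{e^{i\om|x-y|}}{4\pi|x-y|}\,\nu(y)u_\nu(y,\bd)\,dy ,
\end{equation}
and a distant sensor in the direction $\hr$ records the scattering amplitude
\[
A(\hr,\bd,\om)=\frac{\om^2}{4\pi}\int\nu(y)u_\nu(y,\bd)e^{-i\om y\cdot\hr}\,dy .
\]
A SISO measurement is one value of $A$. With frequencies up to $\Om$, a target of unit size has about $\Om^3$ resolvable degrees of freedom. We ask how many measurements are needed when only $s$ of these are significant.

Fannjiang \cite{F2} answered this in the Born approximation, where $A$ is a Fourier transform of $\nu$: about $s$ measurements suffice, up to logarithms. For extended targets he showed that the dyadic scales decouple and can be reconstructed one at a time. His multi-frequency and single-frequency schemes perform equally well. He identified the neglect of multiple scattering as the chief shortcoming of the approach.

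For an extended target the Born approximation needs $\om\|\nu\|_\infty\ll1$. A fixed target, however faint, violates this as the resolution is refined. We treat exact data from targets
\[
\nu=\nu_0+\nu_1,\qquad \|\nu_1\|_\infty\le\delta/\Om .
\]
The detail $\nu_1$ is any bounded function of the size allowed by the Born theory. The background $\nu_0$ is smooth and does not shrink with $\Om$. It bends rays through angles of order one, but is assumed not to focus plane waves inside the target. Both parts are unknown. We prove two results.

First, compressive imaging survives (Theorem \ref{thm1}). Suppose the probe frequencies climb from $1$ to $\Om$ with consecutive ratios at most $\Lambda$, as in \eqref{ladder} below. Then
\[
n=O(s\Lambda^2\ln^3\Om)
\]
random measurements give a stable reconstruction with the best $s$-term accuracy.

Second, the equivalence of single- and multi-frequency schemes does not survive (Theorem \ref{thm2}). If a band of ratio $\Lambda$ is left unprobed, then every nonadaptive scheme needs $n\ge cs\Lambda^2$ in an explicit range of $s$. This holds for any reconstruction method, even when the background is a known weak lens. It follows that $K$ frequencies, for fixed $K$, require
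\[
n\ge c\,s\,(\Om/s^{1/3})^{2/(K+1)} .
\]

Earlier compressed sensing results with multiple scattering concern discrete targets. Part I of Fannjiang's work \cite{F1} treats point scatterers with one incident wave at high frequency. Gilbert, Levinson and Schotland \cite{GLS} analyze nonlinear hard thresholding under coherence conditions. Alberti, Petit and Santacesaria \cite{APS} bound the linearization error for weak, separated scatterers. For finite-dimensional families of media, Alberti, Poletti, Sanna and Santacesaria \cite{APSS} prove uniqueness from finitely many random samples. Recent high-frequency stability estimates at fixed contrast \cite{S1,S2} do not concern compressive sampling. To our knowledge, no near-linear sample bound with frequency-independent stability was known at fixed contrast, nor any lower bound on the number of frequencies.

Several of our tools are borrowed. Marching upward in frequency is Chen's recursive linearization \cite{Ch}; see \cite{BT,S3} for its analysis and \cite{BGG} for computations. Backpropagation through a smooth background goes back to Beylkin \cite{Be}. Iterative hard thresholding is from \cite{BD}. Estimating coefficients by medians, with fresh samples in each round, is common in sparse Fourier algorithms \cite{GMS}.

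In Section \ref{sec2} we estimate the exact sensing operator uniformly in frequency. In Section \ref{sec3} we construct the sampling and reconstruction scheme. In Section \ref{sec4} we prove the lower bound. We conclude and state the limits of the results in Section \ref{sec5}.

\section{Refracting targets}\label{sec2}

Let $B$ be the open unit ball and $B_0\Subset B_1\Subset B$ closed concentric balls. Targets are real and supported in $B_0$. Fix smooth cutoffs $\chi$, supported in $B_1$ and equal to $1$ near $B_0$, and $\chi_1$, supported in $B$ and equal to $1$ near $B_1$.

Let $\nu_0$ be smooth with $\varrho=1+\nu_0>0$. Rays are unit speed geodesics of $\varrho\,dx^2$. We call $\nu_0$ \emph{caustic-free} if the following hold.
\begin{itemize}
\item[(i)] $\bar B$ is simple: all rays leave it, and any two of its points $x,y$ are joined by a unique ray, without conjugate points. The length of this ray is denoted by $\tau(x,y)$.
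\item[(ii)] For each $\bd$, the rays equal to $y+t\bd$ for $t\le-1$, with $y\perp\bd$, cover $\bar B$ diffeomorphically. The time at which they reach $x$ is denoted by $\phi(x,\bd)$.
\end{itemize}
Both conditions hold, for example, whenever $\|\nu_0\|_{C^2}$ is below an absolute constant. We assume them throughout. The notation $\ls$ hides constants that may depend on $\nu_0$ and on the other fixed choices, but not on frequency or sparsity.

Let $\{\psi_\la\}$ be an orthonormal tensor basis of compactly supported $C^3$ wavelets \cite{Dau}. Write $|\la|\ge0$ for the level, so that $\psi_\la$ has scale $2^{-|\la|}$, and include the scaling functions in level $0$. Then $\|f\|_{H^\sigma}^2\asymp\sum2^{2\sigma|\la|}|\int f\psi_\la|^2$ for $|\sigma|\le2$. Define the target vector and its norm by
\[
X_\la(f)=2^{-|\la|/2}\int f\psi_\la,\qquad \|f\|_*=\|X(f)\|_{\ell^2}\asymp\|f\|_{H^{-1/2}} .
\]

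Write $z=(\bd,\hr)$ and normalize the data as
\[
F_\om(\nu)(z)=\frac{4\pi}{\om}A(\hr,\bd,\om).
\]
Spheres carry the uniform probability measure, and $\|\cdot\|$, $\lan\cdot,\cdot\ran$ refer to $L^2(S^2\times S^2)$. In the Born approximation $\|F_\om(\nu)\|^2=\pi^2\int_{|\xi|<2\om}|\hat\nu|^2|\xi|^{-1}d\xi$, with the unitary Fourier transform. Thus $\|\cdot\|_*$ is the norm in which the target is measured.

Define the sensing operator
\[
T^\om_{\mu,\mu'}f(z)=\om\int f(x)\,u_\mu(x,\bd)\,u_{\mu'}(x,-\hr)\,dx,\qquad T^\om_0=T^\om_{\nu_0,\nu_0}.
\]
Substituting \eqref{LS} and using the symmetry of its kernel gives the exact identity
\begin{equation}\label{diff}
F_\om(\mu)-F_\om(\mu')=T^\om_{\mu,\mu'}(\mu-\mu').
\end{equation}

Let $G_\om$ be the kernel of the outgoing resolvent $\cR_\om=(-\Delta-\om^2\varrho)^{-1}$, and put $I_\om=4\pi\operatorname{Im}G_\om$. Let $H=-\varrho^{-1}\Delta$, which is self-adjoint on $L^2(\varrho\,dx)$. We use the following classical facts.

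\begin{proposition}\cite{Fr,Va}\label{prop1}
{\rm(a)} For $\om\ge1$, $\|\cR_\om\|_{L^2(2B)\to L^2(2B)}\ls1/\om$.

{\rm(b)} One has $I_\om(x,y)=\om\int u_{\nu_0}(x,\bd)\overline{u_{\nu_0}(y,\bd)}\,d\bd$. The kernel of $m(\sqrt H)$ with respect to $\varrho\,dy$ is $(2\pi^2)^{-1}\int_0^\infty m(\ka)I_\ka\,\ka\,d\ka$.

{\rm(c)} For $x,y\in\bar B$ and $\om>0$,
\begin{equation}\label{had}
I_\om(x,y)=\fa(x,y)\frac{\sin\om\tau}{\tau}+\int_\tau^\infty\sin(\om t)\,\fb(t,x,y)\,dt .
\end{equation}
Here $\fa$ is smooth and $\fa(x,x)=\sqrt{\varrho(x)}$. The function $\fb$ is smooth on $\{t\ge\tau\}$ and decays exponentially in $t$ with its derivatives.
\end{proposition}

Part (a) is the non-trapping estimate and (b) is the eigenfunction expansion. Part (c) is the Fourier transform of Hadamard's fundamental solution, combined with local energy decay; compare \cite{KR}. Since a ray that leaves $B$ never returns, $t=\tau$ is the only singularity of that solution over $\bar B\times\bar B$.

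Let $N_{\ka,\ka'}$ be the operator with kernel $\chi_1(x)I_\ka(x,y)I_{\ka'}(x,y)\chi_1(y)$, and put $N_\om=N_{\om,\om}$. By (b), for real $h,f$ supported in $B_1$,
\begin{equation}\label{gram}
\lan T_0^\om h,T_0^\om f\ran=\int h\,N_\om f .
\end{equation}

\begin{lemma}\label{lem1}
The norms of $N_{\ka,\ka'}$ from $L^2$ to $H^1$ and from $H^{-1/2}$ to $H^{1/2}$ are
\[
\ls\ \Gamma(\ka,\ka'):=\frac{1+\ka}{1+\ka'}+\frac{1+\ka'}{1+\ka}.
\]
Moreover $\|N_\om-N_\infty\|_{L^2\to L^2}\ls1/\om$, where $N_\infty$ is a pseudodifferential operator of order $-1$ with principal symbol $\pi^2\chi_1^2/|\xi|$.
\end{lemma}

\begin{proof}
Write \eqref{had} as $I_\ka=\fa S_\ka+D_\ka$, with $S_\ka=\sin(\ka\tau)/\tau$. Put $Z_a=\int_\tau^\infty\cos(at)\,\fb\,t^{-1}dt$. Differentiation and one integration by parts in $t$ give
\begin{gather*}
|S_\ka|\le\frac1\tau,\qquad |D_\ka|\ls\frac1{1+\ka},\qquad |Z_a|\ls\frac1{(1+a)\tau},\\
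|\nabla_xS_\ka|\ls\frac\ka\tau,\qquad |\nabla_xD_\ka|\ls1,\qquad|\nabla_xZ_a|\ls\frac1\tau .
\end{gather*}
Let $a=|\ka-\ka'|$ and $b=\ka+\ka'$. Then $S_\ka S_{\ka'}=\frac12\int_a^bS_l\,dl$ and $\int_a^bD_l\,dl=Z_a-Z_b$. Hence
\begin{equation}\label{prod}
I_\ka I_{\ka'}=\frac\fa2\Big(\int_a^bI_l\,dl-Z_a+Z_b\Big)+E_{\ka,\ka'},
\end{equation}
where $E_{\ka,\ka'}=\fa S_\ka D_{\ka'}+\fa D_\ka S_{\ka'}+D_\ka D_{\ka'}$ satisfies
\[
|E_{\ka,\ka'}|\ls\frac1{(1+\min(\ka,\ka'))\tau},\qquad|\nabla_xE_{\ka,\ka'}|\ls\frac{\Gamma(\ka,\ka')}\tau .
\]
The kernel $1/\tau$ is bounded on $L^2(B)$, which takes care of the terms $Z$ and $E$.

By Proposition \ref{prop1}(b), $\int_a^bI_l\,dl$ is the kernel of $2\pi^2H^{-1/2}1_{[a,b]}(\sqrt H)\varrho^{-1}$. This operator has norm $\ls1/a$ on $L^2$. It maps $L^2$ to $H^1(B)$ uniformly in $a,b$, by the identity $\|\nabla w\|_2=\|\sqrt Hw\|_{L^2(\varrho dx)}$ and Sobolev's inequality. Multiplying a kernel by the smooth function $\chi_1(x)\fa\chi_1(y)$ preserves these bounds, as one sees by expanding that function in a Fourier series. This proves the $L^2\to H^1$ bound. The other bound follows by symmetry and interpolation.

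Now subtract two instances of \eqref{prod}, with $\ka=\ka'=\om$ and $\ka=\ka'=\om'>\om$. The terms $Z_0$ cancel, and we get $\|N_\om-N_{\om'}\|_{L^2\to L^2}\ls1/\om$. By the Riemann-Lebesgue lemma the limit $N_\infty$ has kernel $\chi_1(x)\chi_1(y)\fa^2/(2\tau^2)$. The function $|x-y|^2\fa^2/\tau^2$ is smooth in polar coordinates about $x$ and equals $1$ at $y=x$. Such a kernel is pseudodifferential, as for the geodesic X-ray transform \cite{StU}. Its leading part $\frac12|x-y|^{-2}$ is the kernel of $\pi^2|D|^{-1}$, where $|D|=\sqrt{-\Delta}$.
\end{proof}

The principal symbol does not depend on $\nu_0$. Consequently one reconstruction filter will serve all backgrounds. Next we include multiple scattering by rough perturbations.

\begin{lemma}\label{lem2}
There is $\delta_0>0$ with the following property. Let $\om\ge1$, and let $f,\mu,\mu'$ be bounded and supported in $B_1$, with $\mu,\mu'$ real. Suppose that
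$\theta:=\om\max(\|\mu-\nu_0\|_\infty,\|\mu'-\nu_0\|_\infty)\le\delta_0$. Then
\[
\|T_0^\om f\|\ls\|f\|_*,\qquad\|(T^\om_{\mu,\mu'}-T_0^\om)f\|\ls\theta\|f\|_* .
\]
If $f$ is $C^1$, then also $\|T_0^\om\partial_if\|\ls\om\|f\|_*$.
\end{lemma}

\begin{proof}
Let $\cQ$ be the space of functions on $B$ with norm
\[
\|w\|_\cQ=\|w\|_{L^2(B)}+\om^{-1}\|(\Delta+\om^2\varrho)w\|_{L^2(B)} .
\]
We claim that for bounded operators $W,W':L^2(S^2)\to\cQ$, the Hilbert-Schmidt norm of the bilinear form $(p,p')\mapsto\int f\,(Wp)(W'p')$ is
\begin{equation}\label{HS}
\ls\om\,\|W\|\,\|W'\|\,\|f\|_* .
\end{equation}

Put $Q=\om(H-\om^2-i\om)^{-1}$. Interior elliptic estimates give $\|\nabla w\|_2\ls\om\|w\|_\cQ$ on the support of $\chi_1$. Therefore $\chi_1w=Qv$ with $\|v\|_2\ls\|w\|_\cQ$, and it suffices to treat the form $\int f\,(Qv)(Qv')$. Its squared Hilbert-Schmidt norm is $\iint f(x)\overline{f(y)}L(x,y)^2dx\,dy$, where $L$ is the kernel of
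\[
QQ^*=m(\sqrt H),\qquad m(\ka)=\frac{\om^2}{(\ka^2-\om^2)^2+\om^2}.
\]
By Proposition \ref{prop1}(b) and Lemma \ref{lem1} this is
\[
\ls\|f\|_*^2\iint m(\ka)m(\ka')\,\Gamma(\ka,\ka')\,\ka\ka'\,d\ka\,d\ka'\ls\om^2\|f\|_*^2,
\]
because $\int m(\ka)\ka(1+\ka)^{\pm1}d\ka\ls\om^{1\pm1}$. This proves \eqref{HS}.

Set $U_\mu p=\om\int p(\bd)u_\mu(\cdot,\bd)\,d\bd$. Since $U_{\nu_0}U_{\nu_0}^*=4\pi\om\operatorname{Im}\cR_\om$, the operator $U_{\nu_0}$ is uniformly bounded into $L^2(2B)$, and hence into $\cQ$. Also $\om\cR_\om:L^2(B)\to\cQ$ is uniformly bounded, and
\[
U_\mu=U_{\nu_0}+\om^2\cR_\om(\mu-\nu_0)U_\mu .
\]
For small $\delta_0$ it follows that $\|U_\mu-U_{\nu_0}\|_{L^2\to\cQ}\ls\theta$. Up to the reflection $\hr\mapsto-\hr$, the function $\om T^\om_{\mu,\mu'}f$ is the kernel of the above form with $W=U_\mu$, $W'=U_{\mu'}$. So \eqref{HS} gives the first two estimates.

For the third, integrate by parts and apply \eqref{HS} with $\om^{-1}\partial_iU_{\nu_0}$ as one of the operators. It is bounded into $\cQ$ because $(\Delta+\om^2\varrho)\partial_iu_{\nu_0}=-\om^2(\partial_i\varrho)u_{\nu_0}$.
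\end{proof}

The last estimate of this section replaces the unit modulus of the entries of a Fourier matrix. It is the only one that uses condition (ii).

\begin{lemma}\label{lem3}
Let $\mu=\nu_0+p/\om$, with $p$ real and supported in $B_1$, $\|p\|_\infty\le\delta_0$, and $\|\partial^\beta p\|_\infty\le C_\beta\om^{|\beta|/4}$ for all $\beta$. Then $|u_\mu|\ls1$ on $B_1\times S^2$.

If $p=0$, then $q=e^{-i\om\phi}u_{\nu_0}$ is bounded on $B_1$ with all its $x$-derivatives, uniformly in $\om\ge1$ and $\bd$. Moreover $|q|\ge c>0$ for large $\om$.
\end{lemma}

\begin{proof}
This is the geometrical optics construction. Let $\mathcal L=2\nabla\phi\cdot\nabla+\Delta\phi-ip$. Solve $\mathcal Lq_0=0$ and $\mathcal Lq_k=i\Delta q_{k-1}$ along the rays, with $q_0=1$ and $q_k=0$ for $k\ge1$ on entry. Then $|q_0|\asymp1$ and $|\partial^\beta q_k|\ls\om^{(2k+|\beta|)/4}$. If $p=0$, the $q_k$ do not depend on $\om$. The function $w=e^{i\om\phi}\sum_{k\le l}\om^{-k}q_k$ solves the Helmholtz equation for $\mu$ in $B$ up to $O(\om^{(1-l)/2})$.

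Put $v=w-e^{i\om x\cdot\bd}$, and let $v_1$ be the outgoing solution of $(\Delta+\om^2)v_1=-[\Delta,\chi_1]v$. We show that $v_1=O(\om^{-\infty})$ on $B_1$, with its derivatives. The function $v$ is supported in the closed set $\Sigma$ of points $y$ whose backward half-line $\{y-t\bd:t\ge0\}$ meets $B_1$. The integral for $v_1(x)$ has the phases $|x-y|+\phi(y,\bd)$ and $|x-y|+y\cdot\bd$, where $y\in\operatorname{supp}\nabla\chi_1$. At a critical point, $\nabla\phi$ or $\bd$ respectively points from $y$ to $x\in B_1$. By convexity the opposite half-line misses $B_1$. It is therefore an undeflected incoming ray, and $y\notin\Sigma$. So both phases are nonstationary near $\Sigma$, uniformly by compactness, and integration by parts proves the assertion.

Thus $e^{i\om x\cdot\bd}+\chi_1v+v_1$ solves the scattering problem up to a source of size $O(\om^{(1-l)/2})$ supported in $B$. Proposition \ref{prop1}(a) holds for $\mu$ by a Neumann series, and elliptic regularity costs only fixed powers of $\om$. Taking $l$ large, $u_\mu-w$ is smaller than any given power of $1/\om$ in any given $C^k(B_1)$.
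\end{proof}

\section{Multi-frequency SISO measurements}\label{sec3}

\noindent{\bf Sampling scheme.}
Let $\Lambda\ge2$, and take probe frequencies $1=\om_1<\dots<\om_K=\Om$ with
\begin{equation}\label{ladder}
2\om_k\le\om_{k+1}\le\min\big(\Lambda\om_k,\ 2\om_k^{9/8}\big).
\end{equation}
The dyadic choice has $\Lambda=2$. At each frequency, draw the pairs $z=(\bd,\hr)$ independently and uniformly, before any measurement is made. Record at these pairs the values of
\[
Y_k=F_{\om_k}(\nu)+e_k,\qquad\ep^2=\sum_k\|e_k\|^2 .
\]
The errors $e_k$ are arbitrary functions that do not depend on the draw.

\medskip

The prior information is that $\nu=\nu_0+\nu_1$ lies in the convex set
\[
\cC=\cK+\{\nu_1:\|\nu_1\|_\infty\le\delta/\Om\},\qquad\nu_0\in\cK=\{\mu:\|\mu\|_{W^{20,\infty}}\le M\},
\]
where all functions are real and supported in $B_0$. The set $\cK$ is compact in $L^\infty$, and $\cC$ is compact in $\|\cdot\|_*$. Only wavelets whose supports meet $B_0$ will be used.

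Fix a constant $\gamma>1$ and call $\la$ \emph{resolved} if $\gamma2^{|\la|}\le\Om$. Let $\sigma_s(\nu)$ be the least error, in $\|\cdot\|_*$, of an approximation of $\nu$ by $s$ resolved wavelets. Constants implied by $\ls$ do not depend on $\delta$, on $\gamma$, or on the integer $j_0$ below.

Inner products are estimated from samples by the median of $l$ empirical means of $n_0$ samples each. For a real random variable with second moment at most $v^2$, Chebyshev's and Hoeffding's inequalities give
\begin{equation}\label{mom}
\text{error}\le2v/\sqrt{n_0}\quad\text{with probability at least }1-e^{-l/8}.
\end{equation}

\noindent{\bf Coarse scales.}
The starting point and the levels below a fixed $j_0$ come from the frequency $\om=1$. At this frequency $\mu\mapsto u_\mu$ is continuous from real $L^\infty(B_0)$ to $C(S^2;H^2(B))$, and the following holds.

\begin{proposition}\cite{No,SU,CK}\label{prop2}
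The map $F_1$ is injective on $\cK$. For $\mu\in\cK$, every solution of $(\Delta+1+\mu)w=0$ in $2B$ is a limit in $L^2(B)$ of linear combinations of the $u_\mu(\cdot,\bd)$. For every $\xi\in\IR^3$, the function $e^{i\xi\cdot x}$ is a limit in $H^2(B)$ of products of two such solutions.
\end{proposition}

\begin{lemma}\label{lem4}
{\rm(a)} Given $j_0$, there are $r_*>0$ and a finite list of families $(g_\la)_{|\la|<j_0}$ of continuous functions on $S^2\times S^2$ with the following property. For each $\mu\in\cK$, one family in the list satisfies
\[
\sum_{|\la|<j_0}|\lan T^1_{\mu_1,\mu_2}h,g_\la\ran-X_\la(h)|^2\le80^{-2}\|h\|_*^2
\]
for all $h$ supported in $B_0$ and all targets with $\|\mu_i-\mu\|_\infty\le r_*$.

{\rm(b)} Given $E>0$, suppose $\Om$ is large and $\ep$ is small. Then $C_E\ln(2/\alpha)$ samples of $Y_1$ determine $\mu\in\cK$ with $\|\mu-\nu\|_*\le E$, with probability at least $1-\alpha/2$.
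\end{lemma}

\begin{proof}
(a) Let $h\in H^{-1/2}$ be supported in $B_0$, with $T^1_{\mu,\mu}h=0$. Convergence of solutions in $L^2(B)$ implies convergence in the algebra $H^2(B_1)$. So Proposition \ref{prop2} gives $\hat h=0$. Thus $T^1_{\mu,\mu}$ is injective and its adjoint has dense range. This yields continuous $g_\la$ that satisfy the inequality with room to spare when $\mu_1=\mu_2=\mu$. By continuity it persists for $\mu_1,\mu_2$ in a ball of some radius $2r(\mu)$. Cover $\cK$ by finitely many balls of radii $r(\mu)$, and let $r_*$ be the least of these radii.

(b) By injectivity and compactness there is $E'>0$ such that $\|F_1(\mu)-F_1(\mu')\|\le4E'$ implies $\|\mu-\mu'\|_*\le E/2$ on $\cK$. Choose a finite subset of $\cK$ whose image is $E'$-dense in $F_1(\cK)$. We may assume $\|Y_1-F_1(\nu_0)\|\le E'$ and $\|\nu_1\|_*\le E/2$. By \eqref{mom}, estimate $\re\lan Y_1,F_1(\mu)\ran$ within $E'^2$ for every $\mu$ in the subset. Select the one that minimizes the estimate of $\|F_1(\mu)\|^2-2\re\lan Y_1,F_1(\mu)\ran$. It satisfies $\|Y_1-F_1(\mu)\|^2\le8E'^2$, and hence $\|F_1(\mu)-F_1(\nu_0)\|\le4E'$.
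\end{proof}

\noindent{\bf Fine scales.}
For $|\la|\ge j_0$, let $\om_{k(\la)}$ be the lowest probe frequency that is at least $\gamma2^{|\la|}$. For $|\la|<j_0$ put $k(\la)=1$. Let $\Pi_l$ be the Fourier multiplier with symbol $\varphi(\xi/l)$, where $\varphi\in C_c^\infty$ is real, even and equal to $1$ near $0$. Given a current estimate $\mu\in\cC$, define for $|\la|\ge j_0$ and $k=k(\la)$
\begin{equation}\label{test}
\mu^{(k)}=\chi\,\Pi_{\om_k^{1/4}}\mu,\qquad f_\la=\frac{2^{-|\la|/2}}{\pi^2}\,\chi\,|D|\psi_\la,\qquad g_\la=T^{\om_k}_{\mu^{(k)},\mu^{(k)}}f_\la .
\end{equation}
Pairing a residual with $g_\la$ is filtered backpropagation through a smoothed copy of $\mu$. The smoothing keeps $g_\la$ bounded, since a rough medium could focus a plane wave. The next lemma is the counterpart, for exact data, of the block-diagonalization in \cite{F2}.

\begin{lemma}\label{lem5}
Let $\delta$ and $1/\gamma$ be small, and let $\bar\om\ge\delta^{-20}$ be a probe frequency. Suppose that $\mu\in\cC$ and that $h=\nu-\mu$ satisfies $\|h\|_*\le\bar\om^{-5/4}$. Then
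\begin{equation}\label{basin}
\|\mu-\nu_0\|_\infty\ls\delta/\bar\om .
\end{equation}
For the indices with $2^{j_0}\le2^{|\la|}\le\bar\om/\gamma$ we have $\|g_\la\|_\infty\ls\gamma\Lambda$ and
\begin{multline}\label{bias}
\Big(\sum_\la\big|\re\lan Y_{k(\la)}-F_{\om_{k(\la)}}(\mu),g_\la\ran-X_\la(h)\big|^2\Big)^{1/2}\\
\ls(\delta+\gamma^{-1/2}+2^{-j_0})\|h\|_*+\ep .
\end{multline}
\end{lemma}

\begin{proof}
Since $h\in\cC-\cC$, we have $\|h-\Pi_lh\|_\infty\ls l^{-20}+\delta/\Om$. Also $\|\Pi_lh\|_\infty\ls l^2\|h\|_*$. The choice $l=\bar\om^{1/10}$ gives $\|h\|_\infty\ls\delta/\Om+\bar\om^{-21/20}$, and \eqref{basin} follows.

All the frequencies involved lie in $[\gamma,\bar\om]$. With $l=\om_k^{1/4}$, write
\[
\mu^{(k)}-\nu_0=\chi\Pi_l(\mu-\nu_0)+\chi(\Pi_l\nu_0-\nu_0).
\]
The last term is $O(\om_k^{-\infty})$ with all derivatives. Hence Lemma \ref{lem2} applies at $\om_k$ to $\nu$, $\mu$ and $\mu^{(k)}$, with
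\[
\theta_k\ls\delta\om_k/\bar\om+1/\om_k,\qquad\sum_k\theta_k\ls\delta+1/\gamma .
\]
Lemma \ref{lem3} applies to $\mu^{(k)}$ and gives
\[
\|g_\la\|_\infty\ls\om_k\|f_\la\|_1\ls\om_k2^{-|\la|}\le\gamma\Lambda .
\]

We prove \eqref{bias} by duality. Take real $c_\la$ with $\sum c_\la^2=1$, and put
\[
\Psi=\sum_\la c_\la2^{-|\la|/2}\psi_\la,\qquad f^k=\sum_{k(\la)=k}c_\la f_\la,\qquad a_k^2=\sum_{k(\la)=k}c_\la^2 .
\]
The wavelet norm equivalences give
\[
\|f^k\|_*\ls a_k,\qquad\|f^k\|_2\ls(\om_k/\gamma)^{1/2}a_k,\qquad\|\Psi\|_{H^{-1/2}}\ls2^{-j_0}.
\]
By \eqref{diff}, we must compare $\int h\Psi$ with the real part of
\[
\sum_k\big\lan T^{\om_k}_{\nu,\mu}h+e_k,\ T^{\om_k}_{\mu^{(k)},\mu^{(k)}}f^k\big\ran .
\]
By Lemma \ref{lem2}, the noise contributes $\ls\sum\|e_k\|a_k\le\ep$. Replacing both operators by $T_0^{\om_k}$ costs $\ls\|h\|_*\sum\theta_k$. By \eqref{gram} we are left with $\sum_k\int h\,N_{\om_k}f^k$.

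Put $w_k=(N_{\om_k}-N_\infty)f^k$. Lemma \ref{lem1} gives
\[
\|w_k\|_2\ls(\gamma\om_k)^{-1/2}a_k,\qquad\|w_k\|_{H^1}\ls(\om_k/\gamma)^{1/2}a_k .
\]
The frequencies at least double at each step, so
\[
\Big\|\sum_kw_k\Big\|_{H^{1/2}}^2\le2\sum_{i\le k}\|w_i\|_{H^1}\|w_k\|_2\ls\frac1\gamma\sum_{i\le k}2^{(i-k)/2}a_ia_k\ls\frac1\gamma .
\]
Thus replacing $N_{\om_k}$ by $N_\infty$ costs $\ls\gamma^{-1/2}\|h\|_*$. Finally $\sum_kf^k=\pi^{-2}\chi|D|\Psi$, and the operator $\pi^{-2}N_\infty\chi|D|-\chi$ has order $-1$. Therefore
\[
\Big\|N_\infty\sum_kf^k-\chi\Psi\Big\|_{H^{1/2}}\ls2^{-j_0}.
\]
Since $\chi h=h$, this proves \eqref{bias}.
\end{proof}

\noindent{\bf Reconstruction.}
Fix an integer $t_0$. Obtain $\mu_{t_0}$ from Lemma \ref{lem4}(b) with $E=2^{-5t_0/4}$, and take the coarse family $(g_\la)$ that Lemma \ref{lem4}(a) attaches to it. For $t\ge t_0$, let $\Om_t$ be the highest probe frequency not exceeding $2^t$. Round $t$ uses fresh samples and has three steps.
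\begin{enumerate}
\item For each $\la$ with $\gamma2^{|\la|}\le\Om_t$, estimate
\[
\re\lan Y_{k(\la)}-F_{\om_{k(\la)}}(\mu_t),g_\la\ran
\]
by the median of means, and add the result to $X_\la(\mu_t)$. The fine $g_\la$ are given by \eqref{test} with $\mu=\mu_t$. All indices at one frequency share the same samples.
\item Keep the $s$ entries of this vector that are largest in modulus, and set all other coefficients to zero.
\item Project the resulting function onto $\cC$ in the norm $\|\cdot\|_*$. This is $\mu_{t+1}$.
\end{enumerate}
Given $P\ge1$, the output $\hat\nu$ is $\mu_t$ with $t=\lceil(P+1)\log_2\Om\rceil$.

\begin{theorem}\label{thm1}
Let $\nu_0\in\cK$ be smooth and caustic-free, and let $P\ge1$. There are parameters $\delta,\gamma,j_0,t_0$ and a constant $C$, independent of $\Om,s,\Lambda,\alpha$ and $\nu_1$, for which the following holds.

Let the probe frequencies satisfy \eqref{ladder} with $\Om\ge C$, and let $\alpha\in(0,1)$. Suppose that $\nu=\nu_0+\nu_1$ with
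\begin{equation}\label{hyp}
\|\nu_1\|_\infty\le\delta/\Om,\qquad\sigma_s(\nu)+\ep\le C^{-1}\Om^{-5/4}.
\end{equation}
Then the reconstruction, using
\[
n\le C\,s\,\Lambda^2\ln^2\Om\,\ln(\Om/\alpha)
\]
SISO samples of the exact scattering amplitude, satisfies
\begin{equation}\label{main}
\|\hat\nu-\nu\|_*\le C\big(\sigma_s(\nu)+\ep\big)+\Om^{-P}
\end{equation}
with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
Choose $\delta,\gamma,j_0$ so that Lemma \ref{lem5} applies and the factor of $\|h\|_*$ in \eqref{bias}, including the implied constant, is at most $1/80$. From here on constants may depend on these parameters. Put $E_t=\|\mu_t-\nu\|_*$. We show by induction that, outside an event of probability at most $\alpha$,
\begin{equation}\label{ind}
E_t\le\min(2^t,\Om)^{-5/4}.
\end{equation}
Lemma \ref{lem4}(b) gives this for $t=t_0$.

Assume \eqref{ind} up to $t$. If $2^t<\Om$, then \eqref{ladder} gives
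\begin{equation}\label{top}
\Om_t\ge2^{8(t-1)/9}.
\end{equation}
Otherwise $\Om_t=\Om$. So for large $t_0$, Lemma \ref{lem5} applies with $\bar\om=\Om_t$. By \eqref{basin}, both $\nu$ and $\mu_t$ are within $r_*$ of $\mu_{t_0}$, so Lemma \ref{lem4}(a) applies as well.

The vector formed in step (1) is therefore $V=X(\nu)+V'+V''$ on the indices in use. The bias $V'$ satisfies $\|V'\|_2\le E_t/40+C\ep$, and $V''$ is the sampling error. By Lemma \ref{lem2}, each residual has norm at most $C(E_t+\ep)$. Also $|g_\la|\le C\Lambda$. Condition on the earlier rounds and apply \eqref{mom}, with $n_0$ a large multiple of $s\Lambda^2$ and $l$ a large multiple of $\ln(\Om/\alpha)$. We obtain
\[
3\sqrt s\,\|V''\|_\infty\le(E_t+\ep)/20 .
\]
There are $O(\Om^3)$ indices and $O(\ln\Om)$ rounds, so the total failure probability is at most $\alpha/2$. Since $K\le1+\log_2\Om$, the number of samples is as stated.

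Let $V^s$ be the result of step (2). Let $X^*$ be a best $s$-term approximation of $X(\nu)$ on the indices in use, and let $\sigma^{(t)}$ be its error. Let $S$ be the union of the supports of $V^s$ and $X^*$. Since $V^s$ is a best $s$-term approximation of $V|_S$,
\[
\|V^s-X^*\|_2\le2\|V|_S-X^*\|_2\le2\big(\sigma^{(t)}+\|V'\|_2+\sqrt{2s}\,\|V''\|_\infty\big).
\]
Step (3) does not increase the distance to $\nu\in\cC$. Hence
\[
E_{t+1}\le E_t/8+3\sigma^{(t)}+C\ep .
\]

If $2^t\ge\Om$, then $\sigma^{(t)}=\sigma_s(\nu)$. Otherwise $\sigma^{(t)}$ exceeds $\sigma_s(\nu)$ by at most the norm of the part of $\nu$ on the levels not yet in use. That norm is at most
\[
C\big(\Om_t^{-3/2}\|\nu_0\|_{H^1}+\Om_t^{-1/2}\|\nu_1\|_2\big)\le C\Om_t^{-3/2}.
\]
With \eqref{top} we arrive at
\begin{equation}\label{rec}
E_{t+1}\le E_t/8+C(\sigma_s(\nu)+\ep)+C2^{-4t/3}1_{\{2^t<\Om\}},
\end{equation}
where $C$ does not depend on $t_0$. Each of the three terms is at most $\frac13\min(2^{t+1},\Om)^{-5/4}$. This follows from \eqref{ind} for the first, from \eqref{hyp} for the second, and from $4/3>5/4$ and $t_0$ large for the third. The induction is complete.

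Once $2^t\ge\Om$, the last term of \eqref{rec} is absent. Iterating \eqref{rec} from there gives \eqref{main}.
\end{proof}

\begin{remark}
The method is not given $\nu_0$. Its inputs are $M$ and numerical parameters, and any sufficiently conservative values work. They depend on $\nu_0$ only through bounds on its derivatives and the constants of Section \ref{sec2}. The search and the list in Lemma \ref{lem4} have sizes independent of $\Om$ and $s$. Each later round consists of forward scattering computations, medians, sorting and one convex projection.
\end{remark}

\begin{remark}\label{rem2}
If the wavelets have $R$ vanishing moments, then $\sigma_s(\nu_0)\ls s^{-R/3}$ for $s\le\Om^3$. So for large $R$ the background uses up only a small power of $\Om$ in sparsity. Details on the finest resolved level have norm $O(\Om^{-3/2})$. Hence \eqref{hyp} admits noise larger than their entire signal.
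\end{remark}

\section{Frequency gaps}\label{sec4}

We now show that the factor $\Lambda^2$ is unavoidable. In the Born approximation, a feature much larger than the wavelength scatters almost forward, wherever it is located. This is why the single-frequency scheme of \cite{F2} knows where to sample. Inside a lens the outgoing direction depends on the unknown location, and each sample sees only the features near one ray.

Take $\nu_0(x)=\vartheta f(|x|^2)$, supported in $B_0$, where $f$ is smooth, nonincreasing and not identically zero. Here $\vartheta>0$ is small and fixed, so $\nu_0$ is caustic-free. The phase of $T_0^\om$ is
\[
\Phi(x,z)=\phi(x,\bd)+\phi(x,-\hr).
\]

\begin{lemma}\label{lem6}
There is a ball $O\subset B_0$ about the origin such that
\[
|\{x\in O:|\nabla_x\Phi(x,z)|\le\eta\}|\ls\eta^2\qquad\text{for all $z$ and all $\eta>0$}.
\]
\end{lemma}

\begin{proof}
By symmetry $\nabla\Phi(0,z)=\sqrt{\varrho(0)}\,(\bd-\hr)$. Differentiating the eikonal equation $|\nabla\phi|^2=\varrho$ in $\vartheta$ gives, for $\hr=\bd$,
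\[
\Phi(x,z)=\frac\vartheta2\int_\IR f(|x+t\bd|^2)\,dt+O(\vartheta^2)\quad\text{in }C^2 .
\]
At $x=0$, its Hessian on $\bd^\perp$ is $\vartheta\int f'(t^2)dt$ times the identity, up to $O(\vartheta^2)$. This is negative definite. By compactness we can choose $O$ and $c>0$ so that, for each $z$, either $|\nabla\Phi|\ge c$ on $O$, or the Hessian on $\bd^\perp$ is at most $-c$ on $O$. In the first case the estimate is trivial. In the second, the set in question meets each plane orthogonal to $\bd$ in a set of diameter at most $2\eta/c$.
\end{proof}

By a \emph{scheme} we now mean any choice of $n$ triples $(\om,\bd,\hr)$, together with any reconstruction rule. The frequencies come from a finite set in $[1,\Om]$ that contains $\Om$, and \eqref{ladder} is not assumed. The choice may be random and may depend on $\nu_0$, but it is made before the measurements.

Call a scheme \emph{$L$-stable of order $s$}, where $L\ge1$, if
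\begin{equation}\label{stable}
\|\hat\nu-(\nu_0+h)\|_*\le L\ep+\Om^{-5}\quad\text{with probability at least }0.95 .
\end{equation}
This is required for each noise with $\ep\le\Om^{-4}$, and for each combination $h$ of $s$ resolved wavelets that is supported in $B_0$ and has $\|h\|_\infty\le\Om^{-3/2}$.

By Remark \ref{rem2}, Theorem \ref{thm1} with sparsity $2s$ supplies such schemes for $\Om^{16/R}\le s\le\Om^3$ and large $\Om$, with $L$ independent of $\Om$.

\begin{theorem}\label{thm2}
For the lens $\nu_0$ there are $c,C>0$ with the following property. Suppose that a scheme is $L$-stable of order $s$ and uses at most $p$ frequencies in any octave. Suppose that it uses no frequency in $(a,b)$, where $1\le a<b\le\Om$ and
\[
s\le(a^2/b)^3,\qquad b/a\ge CL^2p .
\]
Then
\[
n\ge\frac{c}{L^4p^2}\ s\,\Big(\frac ba\Big)^2 .
\]
\end{theorem}

\begin{proof}
We hide a random cluster of wavelets at a scale inside the gap. Let $D=C_1L\sqrt p$, with $C_1$ large. Let $N=2^j\in[Da,2Da)$ and
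\[
\eta=DN/b\le2D^2a/b .
\]
If $C$ is large compared with $C_1^2$, then $\eta$ is small and level $j$ is resolved. Choose $\asymp\eta^{-3}$ disjoint cubes $Q$ of side $\eta$ whose doubles $2Q$ lie in $O$. Since $\eta N\ge D^3s^{1/3}$, each cube contains the supports of $s$ wavelets of level $j$. Fix such wavelets in each cube.

Let $h$ be a real combination of the $s$ wavelets of one cube $Q$, with $\|h\|_*=r:=\Om^{-4}$. Then $\|h\|_\infty\ls N^2r\le\Om^{-2}$, so $h$ is admissible in \eqref{stable}. Say that $z$ \emph{sees} $Q$ if $|\nabla\Phi(\cdot,z)|\le\eta$ somewhere in $2Q$. In that case $|\nabla\Phi|\ls\eta$ on all of $Q$. By Lemma \ref{lem6}, each $z$ sees a fraction $\ls\eta^2$ of the cubes.

We first show that almost all of the signal of $h$ lies at frequencies $\om\ge b$ and at pairs $z$ that see $Q$.

\emph{Frequencies $\om\le a$.} Each wavelet in $h$ is a second derivative, in one coordinate, of a function supported in $Q$. Hence $h=\sum_i\partial_ih_i$, with $\|h_i\|_2\ls N^{-1}\|h\|_2$ and $\|h_i\|_{H^{-1}}\ls N^{-2}\|h\|_2$. Since $\|h\|_2=N^{1/2}r$, interpolation gives $\|h_i\|_*\ls r/N$. By Lemma \ref{lem2},
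\begin{equation}\label{low}
\|T_0^\om h\|\ls\frac{\om r}N\le\frac\om a\cdot\frac rD .
\end{equation}

\emph{Frequencies $\om\ge b$.} Let $U$ be the set of $z$ that do not see $Q$. For $z\in U$ put $V=\nabla\Phi/|\nabla\Phi|^2$ on $2Q$. Let $\tilde q=q(x,\bd)q(x,-\hr)$, with $q$ from Lemma \ref{lem3}. One integration by parts gives
\[
T_0^\om h(z)=\frac i\om\,T_0^\om\big(V(\cdot,z)\cdot\nabla h+v(\cdot,z)h\big)(z),\qquad v=\frac{\operatorname{div}(\tilde qV)}{\tilde q}.
\]
On $2Q$ we have $|\partial^\beta V|\ls\eta^{-1-|\beta|}$ and $|\partial^\beta v|\ls\eta^{-2-|\beta|}$.

To separate $x$ from $z$, take a standard cutoff $\chi_Q$ that equals $1$ on $Q$ and is supported in $2Q$. Expand $\eta\chi_QV$ and $\eta^2\chi_Qv$ in Fourier series on $2Q$. The coefficients decay rapidly, uniformly in $z\in U$. By scale invariance, multiplication by $\chi_Qe^{i\pi\mathbf m\cdot x/\eta}$ has norm $\ls1+|\mathbf m|$ on the homogeneous space $\dot H^{-1/2}(\IR^3)$. The norm of that space is equivalent to $\|\cdot\|_*$ on functions supported in $B$. Applying Lemma \ref{lem2} term by term, and using $\eta N\ge1$, we get
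\begin{equation}\label{high}
\|1_UT_0^\om h\|\ls\frac1\om\Big(\frac{\|\nabla h\|_*}\eta+\frac{\|h\|_*}{\eta^2}\Big)\ls\frac{Nr}{\om\eta}=\frac b\om\cdot\frac rD .
\end{equation}

\emph{The nonlinear remainder.} By \eqref{diff} and Lemma \ref{lem2},
\begin{equation}\label{nl}
\|F_\om(\nu_0+h)-F_\om(\nu_0)-T_0^\om h\|\ls\om\Om^{-2}r .
\end{equation}

Now choose the noise so that the data of $\nu_0+h$ are
\begin{equation}\label{fake}
Y_\om(z)=F_\om(\nu_0)(z)+1_{\{\om\ge b,\ z\text{ sees }Q\}}\,T_0^\om h(z).
\end{equation}
This noise depends on $(Q,h)$ but not on the samples. Sum the squares of \eqref{low}, \eqref{high} and \eqref{nl} over octaves. Since $\Om\ge D$, this gives $\ep\ls\sqrt p\,r/D$. So $\ep\le r/(8L)$ for large $C_1$, and \eqref{stable} promises an error below $r/2$ with probability at least $0.95$.

Choose $Q$ uniformly at random, and then $h$ uniformly on its sphere of radius $r$ in $\IR^s$. Suppose that $n\le c's/\eta^2$ with $c'$ small. By Markov's inequality, with probability at least $1/2$ at most $s/4$ samples see $Q$. Condition on such samples and such a cube. By \eqref{fake}, the measurements depend on $h$ through at most $s/2$ real linear functionals.

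Let $h'$ be the orthogonal projection of $h$ onto their common kernel. Then $\mathbb E\|h'\|_*^2\ge r^2/2$ and $\|h'\|_*\le r$. Hence $\|h'\|_*\ge r/2$ with probability at least $1/3$. The reflection $h\mapsto h-2h'$ preserves the law of $h$, the value of $\|h'\|_*$ and the measurements. Any estimate is at distance at least $\|h'\|_*$ from one of the two targets. So the error is at least $r/2$ with overall probability at least $\frac12\cdot\frac13\cdot\frac12>0.05$.

This contradiction shows that $n>c's/\eta^2\ge c's\,(b/a)^2/(4D^4)$.
\end{proof}

\begin{corollary}\label{cor}
Suppose that an $L$-stable scheme of order $s$ for the lens uses $K$ frequencies. Put $\Lambda=(\Om/s^{1/3})^{1/(K+1)}$. If $\Lambda\ge CL^2K$, then
\[
n\ge\frac{c}{L^4K^2}\ s\,\Big(\frac{\Om}{s^{1/3}}\Big)^{2/(K+1)} .
\]
For a single frequency this reads $n\ge cL^{-4}s^{2/3}\Om$.
\end{corollary}

\begin{proof}
The $K$ intervals $(s^{1/3}\Lambda^i,s^{1/3}\Lambda^{i+1})$, $1\le i\le K$, are disjoint and do not contain the probe frequency $\Om$. So one of them contains no probe frequency. Its endpoints satisfy $a^2/b\ge s^{1/3}$. Apply Theorem \ref{thm2} with $p=K$.
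\end{proof}

\begin{remark}
Fix $L$ and $\beta<3$, and let $\Om^{16/R}\le s\le\Om^\beta$. By Corollary \ref{cor}, if $n/s$ is bounded by a power of $\ln\Om$, then $K\ge c\ln\Om/\ln\ln\Om$. Conversely, \eqref{ladder} can be met with $\Lambda=\ln\Om$ and $K=O(\ln\Om/\ln\ln\Om)$. Theorem \ref{thm1} then gives a stable scheme with $n=O(s\ln^5\Om)$. So this number of frequencies is optimal in order.
\end{remark}

\section{Conclusion and discussion}\label{sec5}

We have shown that scale-by-scale compressive imaging from SISO measurements extends to exact data from an unknown refracting target. The stability is of the same order as in the Born theory, and the number of measurements is linear in the sparsity up to logarithms.

The role of frequency changes. In the Born theory a given scale may be probed at any sufficiently high frequency. With refraction, probing it at a frequency $\Lambda$ times too high costs a factor $\Lambda^2$ in measurements. When the widest gap in \eqref{ladder} meets the conditions of Theorem \ref{thm2}, the two theorems determine the optimal number of measurements to be $s\Lambda^2$ within a factor $O(\ln^3\Om)$. Low frequencies are usually valued because they help an iteration avoid local minima. Theorem \ref{thm2} gives a second reason for them, which holds for every algorithm and for a known background.

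The results have limits. The background must be smooth and caustic-free, and jumps of order one are excluded. The resolution is a fixed multiple of the shortest wavelength. The constants of Lemma \ref{lem4} come from compactness, and we have not analyzed discretization. The guarantee \eqref{main} holds for each target with high probability, rather than for all targets at once. For error bounds of this $\ell^2$ form that restriction is already unavoidable in the linear theory \cite{CDD}. Finally, we have not shown that the bound of Corollary \ref{cor} is attained for fixed $K$, and the lower bounds do not cover adaptive sampling.

\end{document}
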